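# How Large Must the Networks of a Collection Be? Thresholds for Estimating a Common Bipartite Block Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\pi\rho$-colBiSBM of Lacoste, Barbillon and Donnet, bipartite networks share one connectivity matrix, while each network has its own block proportions, some of which may vanish. With $Q$ blocks per side, of which $s$ are present in a network, their identifiability condition asks for $2s-1$ nodes per side. We determine the size needed to *estimate* the matrix from a growing number $M$ of binary networks, each observed once. We assume that the matrix is generic, that $Q$ and $s\ge2$ are known, and that the unknown supports and proportions satisfy a coverage condition. The threshold then has order $\sigma Q^{1/\sigma}$, where $\sigma=\min(s,\ln Q)$. Below this order no estimator is consistent, and above it the rate $M^{-1/2}$ is attained. For estimation within a neighbourhood of the true matrix we also find the leading constant. The local threshold is $(1+o(1))\,sQ^{1/s}$ when $1\ll s\ll\log Q$, and $2\log_2Q+O(\log\log Q)$ when $s=Q$.

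## 1 Introduction

**Context.** Lacoste, Barbillon and Donnet (2025) model a collection of bipartite networks by latent block models with a common connectivity matrix $\alpha$. In their most flexible variant, the $\pi\rho$-colBiSBM, network $m$ has its own proportions $(\pi^m,\rho^m)$ and populates only $Q_1^m$ of the $Q_1$ row blocks and $Q_2^m$ of the $Q_2$ column blocks. Their Property 1 asserts identifiability when the entries of $\alpha$ are distinct, the expected degrees of the blocks are distinct within each network, and the numbers of rows and columns satisfy
$$n_1^m\ge 2Q_2^m-1,\qquad n_2^m\ge 2Q_1^m-1. \tag{1}$$

Identifiability treats the law of every network as known. In a real collection each network is seen once and brings new unknown proportions. We ask at what size a large collection actually determines $\alpha$.

**Our contribution.** We answer this question up to an absolute constant factor for square binary networks with $Q$ blocks per side, of which $s\ge 2$ are present in a network. We assume that $\alpha$ is generic and that the collection covers it in the sense of Section 2.2. The answer differs from (1) in both directions.

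- For fixed $s$, order $Q^{1/s}$ nodes per side are necessary and sufficient. In particular, there are arbitrarily large collections that meet every hypothesis of Property 1 and cannot distinguish any two matrices of an open set.
- For $s=Q$, order $\log Q$ nodes per side are necessary and sufficient. Thus (1) can be improved exponentially, with the stronger conclusion of $\sqrt M$-consistency, and this order is optimal.

Both statements follow from non-asymptotic bounds for rectangular networks.

**Related work.** Condition (1) comes from Keribin et al. (2015), who extended Celisse et al. (2012). Chabert-Liddell et al. (2024) give its analogue for unipartite collections. Allman et al. (2011) and Grzesik et al. (2023) also bound the number of nodes that determine a block model, by polynomials in the number of blocks. These results start from the law of a network with fixed proportions. Consistency is known when one network grows (Brault et al., 2020) and for collections drawn from a common graphon (Sogan and Rebafka, 2026).

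Our proportions are incidental parameters in the sense of Neyman and Scott (1948) and Kiefer and Wolfowitz (1956). With one block per side in each network, the problem reduces to binomial mixtures (Teicher, 1963). Functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2023) removes incidental parameters through statistics orthogonal to all conditional laws. Interior-point arguments, as in Chamberlain (2010), give non-identification when such statistics are lacking. We use both principles, and our task is to find the size at which one gives way to the other. We know of no earlier bound of the correct order for this problem. Other borrowed devices are credited where they appear.

**Outline.** Section 2 presents the model and the estimation problem. Section 3 states the bounds and Section 4 discusses them. The proofs are in Appendices A–C.

## 2 Motivation and model

### 2.1 A collection with varying block proportions

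Write $[n]=\{1,\dots,n\}$. Fix known integers $2\le s_i\le Q_i$ for $i=1,2$. Let $\Omega$ be the compact set of pairs $\omega=(\pi,\rho)$ of probability vectors on $[Q_1]$ and $[Q_2]$ with at most $s_1$ and $s_2$ nonzero coordinates.

A *labelling* of an $n_1\times n_2$ network is a pair $(z,w)\in[Q_1]^{n_1}\times[Q_2]^{n_2}$. It is *admissible* if $z$ takes at most $s_1$ values and $w$ at most $s_2$. Put
$$\pi(z)=\prod_i\pi_{z_i},\qquad \rho(w)=\prod_j\rho_{w_j},\qquad \alpha[z,w]=(\alpha_{z_iw_j})_{i,j}.$$
For a real $n_1\times n_2$ matrix $A$, let $B(A)$ be the vector indexed by binary matrices $x$ with coordinates $\prod_{i,j}A_{ij}^{x_{ij}}(1-A_{ij})^{1-x_{ij}}$. The law of one network is
$$P_{\alpha,\omega}=\sum_{z,w}\pi(z)\rho(w)\,B(\alpha[z,w]). \tag{2}$$
For a probability measure $\mu$ on $\Omega$, set $P_{\alpha,\mu}=\int P_{\alpha,\omega}\,d\mu(\omega)$.

We observe independent networks $X^m\sim P_{\alpha,\omega^m}$ for $m\le M$. The *design* $(\omega^1,\dots,\omega^M)$ is unknown, including its supports. The loss $\Delta(\alpha,\alpha')$ is the smallest sup-norm distance between $\alpha$ and a matrix obtained by permuting the rows and columns of $\alpha'$. Estimators take values in $[0,1]^{Q_1\times Q_2}$.

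### 2.2 From identifiability to estimation

Some overlap between networks is needed, even for Property 1. Suppose that $Q_1=Q_2=M=2$ and that network $m$ contains both row blocks but only column block $m$. Exchanging $\alpha_{12}$ with $\alpha_{22}$, and $\pi^2_1$ with $\pi^2_2$, changes neither law and is not a label switching. We therefore impose a coverage condition.

For sets $R$ of $s_1$ row blocks and $C$ of $s_2$ column blocks, let $\Omega_\eta(R,C)$ consist of the $\omega\in\Omega$ that give proportion at least $\eta$ to every block of $R$ and of $C$. A measure $\mu$ is *$\eta$-regular* if any two row blocks and any two column blocks lie together in some $(R,C)$ with $\mu(\Omega_\eta(R,C))\ge\eta$. A design is $\eta$-regular if its empirical measure is.

A set $O$ of matrices is *$\eta$-estimable* if some estimators $\widehat\alpha_M$ satisfy, for every $\alpha\in O$,
$$\sup_{\eta\text{-regular designs}}\mathbb E_\alpha\,\Delta(\widehat\alpha_M,\alpha)=O(M^{-1/2}).$$
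*Generic* means outside the zero set of some nonzero polynomial.

**Definition.** The size $(n_1,n_2)$ is *sufficient* if the generic matrices form an $\eta$-estimable set for every $\eta>0$. It is *locally sufficient* if every generic matrix has, for every $\eta>0$, an $\eta$-estimable neighbourhood.

A sufficient size is locally sufficient. Both properties pass to larger sizes, since nodes can be discarded.

## 3 Thresholds for estimating the common structure

### 3.1 A lower bound

**Theorem 1.** Put $t_i=\min(s_i,n_i)$ and $K_i=Q_i/(3t_i)$. Assume that $K_1,K_2\ge1$ and that, for all $a\in[t_1]$ and $b\in[t_2]$,
$$1+\frac{(n_1-t_1+a)(n_2-t_2+b)}{ab}\le K_1^{1/b}K_2^{1/a}. \tag{3}$$
Then for every generic $\alpha_0\in(0,1)^{Q_1\times Q_2}$ there are a neighbourhood $O$, a number $\eta>0$ and finitely supported $2\eta$-regular measures $(\mu_\alpha)_{\alpha\in O}$ such that $P_{\alpha,\mu_\alpha}$ does not depend on $\alpha\in O$.

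Consequently, for all $\alpha,\alpha'\in O$ and all estimators,
$$\liminf_{M\to\infty}\ \max_{\beta\in\{\alpha,\alpha'\}}\ \sup_{\eta\text{-regular designs}}\mathbb E_\beta\,\Delta(\widehat\alpha_M,\beta)\ \ge\ \tfrac12\Delta(\alpha,\alpha'). \tag{4}$$
The designs can be restricted to those in which every network has exactly $s_1$ row blocks and $s_2$ column blocks, with distinct expected degrees on each side.

For example, take $s_1=s_2=2$, $Q_1=Q_2=Q$ and $n_1=n_2=n\ge3$. Then (3) holds as soon as $Q\ge\frac32n^2+6$, although the designs satisfy (1) and the other hypotheses of Property 1. For $3\times3$ networks, $Q=20$ is already too large.

### 3.2 An upper bound

Call a triple of integers $(a,b,d)$, with $2\le a\le Q_1$, $2\le b\le Q_2$ and $d\ge1$, *good* if at least one of the following inequalities holds:
$$d\ge 2ab+(3a^2b^2Q_1)^{1/b}(3a^2b^2Q_2)^{1/a}, \tag{5}$$
$$(1-\varepsilon)\ln(d+1)\ge\frac{\ln Q_1}{b}+\frac{\ln Q_2}{a},\qquad\text{where }\ \varepsilon=\frac{1200\ln(ab)}{\min(a,b)}. \tag{6}$$
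Here $d$ will be the number of dyads available for each pair of blocks.

**Theorem 2.** Assume one of the following conditions.

- **(2.1)** $n_1=k_1s_1+2s_2$ and $n_2=k_2s_2+2s_1$, where $k_1,k_2$ are positive even integers and $(s_1,s_2,k_1k_2)$ is good.
- **(2.2)** $n_1\le s_1$, $n_2\le s_2$, and $(n_1,n_2,1)$ is good.

Then $(n_1,n_2)$ is locally sufficient and $(2n_1,2n_2)$ is sufficient.

The rate is attained by minimum distance. If $\widehat P$ is the empirical law of $X^1,\dots,X^M$, take
$$(\widehat\alpha,\widehat\mu)\in\arg\min_{\alpha',\mu'}\|\widehat P-P_{\alpha',\mu'}\|_2, \tag{7}$$
where $\mu'$ ranges over all probability measures on $\Omega$. For the local statement, $\alpha'$ is restricted to a closed neighbourhood.

When $s_i=Q_i\ge 3n_i$, the two theorems nearly meet along a hyperbola. Consistent estimation is impossible if
$$\frac{\log_2(Q_1/(3n_1))}{n_2}+\frac{\log_2(Q_2/(3n_2))}{n_1}\ge1.$$
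For $n_1,n_2\ge 2$, it is locally possible if
$$\frac{\log_2Q_1}{n_2}+\frac{\log_2Q_2}{n_1}\le1-\frac{1200\ln(n_1n_2)}{\min(n_1,n_2)}.$$

### 3.3 Square networks

Let $Q_1=Q_2=Q$ and $s_1=s_2=s$. Let $n^*$ be the least $n$ for which $(n,n)$ is sufficient, and $n_{\rm loc}$ the least $n$ for which it is locally sufficient.

**Theorem 3.** Put $\sigma=\min(s,\ln Q)$.

- **(3.1)** There are absolute constants $c_1,c_2>0$ such that, for all $2\le s\le Q$,
$$c_1\,\sigma Q^{1/\sigma}\le n_{\rm loc}\le n^*\le c_2\,\sigma Q^{1/\sigma}.$$
- **(3.2)** If $s\to\infty$ and $s=o(\log Q)$, then $n_{\rm loc}=(1+o(1))\,sQ^{1/s}$.
- **(3.3)** If $Q\to\infty$ and $s\ge3\log_2Q$, then $n_{\rm loc}=2\log_2Q+O(\log\log Q)$.

In (3.2) and (3.3), $n^*\le(2+o(1))\,n_{\rm loc}$. Below each of the three lower bounds, the inconsistency (4) holds.

**Table 1.** Number of nodes per side.

| Blocks present per side | Required by (1) | Threshold $n^*$ |
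|---|---|---|
| $2$ | $3$ | $\Theta(\sqrt Q)$ |
| $2\le s\le\ln Q$ | $2s-1$ | $\Theta(sQ^{1/s})$ |
| $Q$ | $2Q-1$ | $\Theta(\log Q)$ |

## 4 Discussion

Empty blocks weaken condition (1), but they make the common structure harder to estimate. A network with many blocks carries enough distinct connection probabilities to reveal which part of $\alpha$ it comes from. A network with few blocks must compensate by repeating each of them many times.

We have not optimized the constants. Even so, (5) shows that $(80,112)$ is sufficient for $(Q_1,Q_2)=(s_1,s_2)=(3,5)$, with $k_1=k_2=10$. These are the block numbers that Lacoste et al. select for their British networks, all of which are larger than this.

The results have three limitations. The constant in the rate $M^{-1/2}$ can be very large, and (7) is not meant as a practical algorithm. The leading constants in (3.2) and (3.3) concern local estimation, and a factor of two remains open for $n^*$. Finally, we treat only Bernoulli emissions and generic matrices.

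## A Proof of the lower bound

In all appendices, a statistic $f$ of one network is identified with its unique multi-affine extension to real matrices. Thus $\langle f,B(A)\rangle=f(A)$.

We show that the linear span of the conditional laws is the same for all generic $\alpha$. The first step uses the forest rounding of Lenstra et al. (1990).

**Lemma 1.** Let $(N_{ij})$ be a $t_1\times t_2$ array of positive integers such that $\prod_{I\times J}N_{ij}\le K_1^{|I|}K_2^{|J|}$ for all $I,J$. Then there are positive integers $u_{ij},v_{ij}$ with
$$u_{ij}v_{ij}\ge N_{ij},\qquad \prod_ju_{ij}\le3K_1,\qquad \prod_iv_{ij}\le3K_2.$$

*Proof.* Give cell $(i,j)$ the load $\ln N_{ij}$, to be shared between its row and its column. Give each row capacity $\ln K_1$ and each column capacity $\ln K_2$. By hypothesis, the load of any set of cells is at most the capacity of the rows and columns that it meets. By max-flow min-cut, a feasible sharing exists.

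Choose a sharing with the fewest split cells. View these cells as edges between rows and columns. They form a forest, since otherwise we could move load around a cycle, keeping all totals fixed, until some cell is no longer split. Root each tree.

Exponentiate the shares. An unsplit cell gives the integers $1$ and $N_{ij}$. A split cell gives $x,y\ge1$ with $xy=N_{ij}$, where $x$ belongs to the parent and $y$ to the child. Replace $x$ by $\lfloor x\rfloor$ and $y$ by $\lceil N_{ij}/\lfloor x\rfloor\rceil\le2y+1\le3y$. Each row or column is the child in at most one cell, which gives the bounds. ∎

Let $V$ be the span of $B(A)$ over all real $n_1\times n_2$ matrices $A$ with at most $t_1$ distinct rows and at most $t_2$ distinct columns. For every $\alpha$, it contains $B(\alpha[z,w])$ for all admissible $(z,w)$.

**Lemma 2.** Under (3), these vectors span $V$ for generic $\alpha$.

*Proof.* Partition the rows into $t_1$ nonempty groups of sizes $\nu_i$, and the columns into $t_2$ nonempty groups of sizes $\nu'_j$. On matrices that are constant on each pair of groups, a statistic becomes a polynomial in a $t_1\times t_2$ array $Y$. Its degree in $Y_{ij}$ is less than $N_{ij}:=1+\nu_i\nu'_j$.

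We claim that, for generic $\alpha$, a polynomial with these degrees is zero whenever it vanishes at $\alpha[z,w]$ for all $(z,w)\in[Q_1]^{t_1}\times[Q_2]^{t_2}$. This is a full-rank condition on a matrix whose entries are polynomials in $\alpha$. It therefore suffices to verify it for one real matrix $\alpha$.

If $|I|=a$, then $\sum_I\nu_i\le n_1-t_1+a$, and similarly for columns. The AM–GM inequality and (3) now give the hypothesis of Lemma 1.

As in the universal graphs of Moon (1965), we encode each entry partly in its row label and partly in its column label. The row blocks are the pairs $(i,x)$ with $i\in[t_1]$ and $x\in\prod_j\{0,\dots,u_{ij}-1\}$. The column blocks are the pairs $(j,y)$ with $j\in[t_2]$ and $y\in\prod_i\{0,\dots,v_{ij}-1\}$. There are at most $3t_1K_1=Q_1$ and $3t_2K_2=Q_2$ of them. Set
$$\alpha_{(i,x),(j,y)}=x_j+u_{ij}\,y_i,$$
and fill any remaining entries arbitrarily. Choosing one block $(i,x^i)$ for each $i$ and one block $(j,y^j)$ for each $j$ produces every point of the grid $\prod_{i,j}\{0,\dots,u_{ij}v_{ij}-1\}$. Since $u_{ij}v_{ij}\ge N_{ij}$, a polynomial with the given degrees that vanishes on this grid is zero. This proves the claim.

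There are finitely many pairs of partitions, so for generic $\alpha$ the claim holds for all of them. Each matrix in the definition of $V$ is constant on the groups of some such pair. Hence a statistic orthogonal to all admissible $B(\alpha[z,w])$ is orthogonal to $V$. ∎

**Proof of Theorem 1.** Let $\alpha_0$ have distinct entries and satisfy Lemma 2. Let $S$ be the operator that averages over permutations of the rows and columns of the network.

Fix supports $(R,C)$ of sizes $(s_1,s_2)$. The proportions with exactly these supports and with distinct expected degrees under $\alpha_0$ form a nonempty relatively open subset of a product of two simplices. On this product, (2) is a polynomial that is homogeneous in $\pi$ and in $\rho$. Its coefficients are positive multiples of the vectors $SB(\alpha_0[z,w])$ with labels in $R$ and $C$. By homogeneity, its values on the open subset span the same space as its coefficients.

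We can therefore choose finitely many such points $\omega_1,\dots,\omega_N$, at least one for each $(R,C)$, so that the $P_{\alpha_0,\omega_k}$ span $SV$. For every $\alpha$, define
$$L_\alpha:\mathbb R^N\to SV,\qquad L_\alpha\lambda=\sum_k\lambda_kP_{\alpha,\omega_k}.$$
This map is onto at $\alpha_0$, hence also near $\alpha_0$. Let $\lambda_0$ be the uniform probability vector and $P_*=L_{\alpha_0}\lambda_0$. Then
$$\lambda(\alpha)=\lambda_0+L_\alpha^*(L_\alpha L_\alpha^*)^{-1}(P_*-L_\alpha\lambda_0)$$
is continuous, equals $\lambda_0$ at $\alpha_0$, and satisfies $L_\alpha\lambda(\alpha)=P_*$. Comparing total masses shows that its coordinates sum to one.

On a small neighbourhood $O$, these coordinates exceed $1/(2N)$, and the entries and expected degrees remain distinct. The measures $\mu_\alpha=\sum_k\lambda_k(\alpha)\delta_{\omega_k}$ are then $2\eta$-regular for a common $\eta>0$, and $P_{\alpha,\mu_\alpha}=P_*$.

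For $\beta\in\{\alpha,\alpha'\}$, draw the design i.i.d. from $\mu_\beta$. In both cases the data have law $P_*^{\otimes M}$. By the triangle inequality, the two average risks sum to at least $\Delta(\alpha,\alpha')$. The design is $\eta$-regular with probability tending to one, and $\Delta\le1$. This gives (4). ∎

## B Proof of the upper bound

### B.1 A polynomial that selects one submatrix

Let $T$ and $\beta$ be $Q_1\times Q_2$ matrices of indeterminates, let $F=\mathbb Q(T)$, and let $Y$ be an $a\times b$ array of variables. Say that $g\in F[Y]$ *annihilates* $(z,w)\in[Q_1]^a\times[Q_2]^b$ if $g(\beta[z,w])$ and its first derivatives in $\beta$ vanish at $\beta=T$. Every multiple of $g$ then annihilates $(z,w)$ too.

**Lemma 3.** Let $(a,b,d)$ be good, and let $z^\circ\in[Q_1]^a$ and $w^\circ\in[Q_2]^b$ be injective. There is $g\in F[Y]$ with $g(T[z^\circ,w^\circ])=1$ that annihilates every other $(z,w)$. It has degree at most $d$ in each variable, and at most $d-1$ in $Y_{ij}$ for $i,j\le2$.

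*Proof.* Relabel the blocks so that $z_i^\circ=i$ and $w_j^\circ=j$. We regard $\Gamma=[a]\times[b]$ both as the set of positions of $Y$ and as a set of cells of $T$. A pair $(z,w)$ defines the map $\tau(i,j)=(z_i,w_j)$ from positions to cells.

*A dimension count.* We count unknowns and equations, as is usual in the polynomial method. For $D\subseteq\Gamma$, consider the polynomials in $(Y_e)_{e\in D}$ of degree less than $N$ in each variable, with coefficients in the subfield
$$F_D=\mathbb Q(T_e:e\notin D).$$
They form a space of dimension $N^{|D|}$ over $F_D$. Every nonzero element is nonzero at $T[z^\circ,w^\circ]$, because the $T_e$ with $e\in D$ are algebraically independent over $F_D$.

Define the *cost* of a system of homogeneous $F_D$-linear equations as their number divided by $N^{|D|}$. If the total cost is below one, there is a nonzero solution, which we normalize over $F$ at the end.

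Given $(z,w)$, let $E=\{e\in D:\tau(e)\notin D\}$. Require that $g$ and the derivatives $\partial g/\partial Y_e$, $e\in E$, become zero polynomials after substituting $Y_e=T_{\tau(e)}$ for all $e\in E$. Then $g$ and all its first derivatives vanish at $T[z,w]$, so $g$ annihilates $(z,w)$. These equations are linear over $F_D$ and cost at most
$$(1+ab)\,N^{-|E|}. \tag{8}$$

*Under (5).* Take $D=\Gamma$, $K=3a^2b^2$ and $N=\lceil(KQ_1)^{1/b}(KQ_2)^{1/a}\rceil$. The polynomial
$$h=\prod_{e\in\Gamma}\ \prod_{e'\in\Gamma\setminus\{e\}}(Y_e-T_{e'})^2$$
is nonzero at the target. It annihilates every pair that sends some position to a different cell of $\Gamma$.

For any remaining pair, let $x=\#\{i:z_i\ne i\}$ and $y=\#\{j:w_j\ne j\}$. All positions in these rows and columns are sent outside $\Gamma$. Hence $|E|\ge\max(xb,ya)$ and $N^{|E|}\ge(KQ_1)^x(KQ_2)^y$. Summing (8) over the remaining pairs other than the target gives at most
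$$(1+ab)\big((1+1/K)^{a+b}-1\big)\le\frac{2(1+ab)(a+b)}{K}\le\frac56.$$
Multiply a nonzero solution by $h$. Each degree is then at most $N-1+2(ab-1)\le d-1$.

*Under (6).* Here $\varepsilon<1$. Put $\ell=\min(a,b)$, $N=d+1$ and
$$p=\varepsilon/12=100\ln(ab)/\ell<1/12.$$
Form $D_0$ by deleting each element of $\Gamma$ independently with probability $p$. By Chernoff's bound, with probability at least $1-(a+b)e^{-p\ell/3}>3/4$, no row or column loses more than a fraction $2p$ of its elements.

First let $z$ and $w$ be injective, and define
$$x=\#\{i:z_i>a\},\qquad y=\#\{j:w_j>b\},\qquad u=\max(xb,ya),$$
$$\nu=\#\{i:z_i\ne i\}+\#\{j:w_j\ne j\},\qquad \kappa=\#\{e\in D_0:\tau(e)\in\Gamma\setminus D_0\}.$$
At least $\ell\nu/2$ positions are moved by $\tau$, and at most $2u$ of them leave $\Gamma$. Since $\tau$ is injective, each arrow $e\to\tau(e)$ meets at most two other arrows. So there are at least $(\ell\nu/2-2u)/3$ pairwise disjoint arrows joining distinct elements of $\Gamma$. Each of them contributes to $\kappa$ with probability $p(1-p)$, independently. As $1-p(1-p)/2\le e^{-p/4}$, we get
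$$\mathbb E\,2^{-\kappa}\le e^{-p(\ell\nu/2-2u)/12}\le N^{pu}\gamma^{\nu},\qquad\text{where }\gamma=(ab)^{-4}.$$

By (6), $N^{(1-4p)u}\ge Q_1^{u/b}Q_2^{u/a}\ge Q_1^xQ_2^y$. Let $\Sigma$ be the sum of $N^{-(1-3p)u}\,2^{-\kappa}$ over the injective pairs other than the target. Then
$$\mathbb E\,\Sigma\le\sum Q_1^{-x}Q_2^{-y}\gamma^\nu\le\big(1+(a+1)\gamma\big)^a\big(1+(b+1)\gamma\big)^b-1\le\frac2{(ab)^2}.$$
The middle inequality sums over the label of each node separately. The last uses $a(a+1)+b(b+1)\le(ab)^2$.

By Markov's inequality, we can fix $D_0$ that satisfies both the row and column bounds and $\Sigma\le4/(ab)^2$. Put $D=D_0\setminus([2]\times[2])$. Since $p\ell\ge2$, every row and column keeps at least a fraction $1-3p$ of its elements. Counting separately the positions sent outside $\Gamma$ and those sent into $\Gamma\setminus D$ gives
$$|E|\ge(1-3p)u+\max(\kappa-4,0).$$
By (8), annihilating all injective pairs other than the target costs at most $16(1+ab)\Sigma\le128/(ab)<1/2$.

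It remains to handle repeated labels. For each $i\ne i'$, require that $g$ become zero when $Y_{ij}$ and $Y_{i'j}$ are identified for every $j$ such that both positions lie in $D$. Then $g(\beta[z,w])$ is identically zero whenever $z_i=z_{i'}$. There are at least $(1-6p)b\ge\ell/2$ identifications, and each multiplies the number of coefficients by $(2d+1)/(d+1)^2\le3/4$. Impose the same requirement on pairs of columns. These equations cost at most $(a^2+b^2)(3/4)^{\ell/2}<1/2$, because $\ell>1200\ln(ab)$.

The total cost is below one. The resulting polynomial has degree at most $d$ in each variable and does not involve $Y_{ij}$ for $i,j\le2$. ∎

### B.2 From the polynomial to statistics

Let $(a,b,d)$ be the good triple in (2.1) or (2.2). For a labelling $(z,w)$ of an $n_1\times n_2$ network, write $\bar z=(z_1,\dots,z_a)$ and $\bar w=(w_1,\dots,w_b)$.

**Lemma 4.** Let $(z^\circ,w^\circ)$ and $g$ be as in Lemma 3. There are a real statistic $H$ and multi-affine polynomials $G$ and $G_{ij}$ ($i,j\le2$) over $F$ such that, for every admissible $(z,w)$,
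$$G(\beta[z,w])=H(\beta[z,w])\,g(\beta[\bar z,\bar w]), \tag{9}$$
$$G_{ij}(\beta[z,w])=G(\beta[z,w])\,\big(\beta_{z_iw_j}-T_{z_i^\circ w_j^\circ}\big). \tag{10}$$
For real $\alpha$ and admissible $(z,w)$, we have $H(\alpha[z,w])\ge0$. Moreover, there is a labelling that extends $(z^\circ,w^\circ)$, uses no other labels, and has $H(\alpha[z,w])>0$ whenever $\alpha$ has distinct entries.

*Proof.* Under (2.2), take $H=1$, $G=g$ and $G_{ij}=g\cdot(Y_{ij}-T_{z_i^\circ w_j^\circ})$.

Under (2.1), we use differences along the edges of a uniquely colourable graph, a device of Grzesik et al. (2023, Lemmas 3–5). Call the first $k_1a$ rows and the first $k_2b$ columns the *core*, and number each of these two sets cyclically. Index the $2a$ spare columns by $\mathbb Z/2a\mathbb Z$. For each core row $i$ and each $1\le t<a$, take the factor
$$X_{i,c}-X_{i+t,c},\qquad\text{where }c\text{ is the spare column }2i+t\bmod 2a.$$
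Row $i$ is used in the spare columns $2i\pm t$, which are distinct, so no entry is used twice. Define the same factors for the core columns, using the $2b$ spare rows. Let $H$ be the product of all these factors. It is multi-affine and involves no entry of the $k_1a\times k_2b$ core array.

Suppose that $(z,w)$ is admissible and that $H(\beta[z,w])$ is not identically zero. Then any $a$ consecutive core rows have distinct labels. Only $a=s_1$ labels occur, so $z_{i+a}=z_i$ on the core. Likewise $w_{j+b}=w_j$.

For such a periodic labelling, shifting $i$ by $a$ preserves the spare column and the value of the factor. The factors therefore come in groups of $k_1$ or $k_2$ equal values. Both numbers are even, so $H(\alpha[z,w])\ge0$. For a periodic extension of $(z^\circ,w^\circ)$, with the spare nodes given any of the same labels, every factor is a difference of two different entries of $\alpha$. This gives strict positivity.

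Each pair $(i,j)$ of residues modulo $(a,b)$ has $d=k_1k_2$ core entries. In a polynomial of degree at most $d$ in each $Y_{ij}$, replace each power $Y_{ij}^k$ by the product of the first $k$ of these entries. The result is multi-affine and agrees with the original polynomial on periodic matrices. Apply this to $g$ and to $g\cdot(Y_{ij}-T_{z_i^\circ w_j^\circ})$, and multiply by $H$, to obtain $G$ and $G_{ij}$. Equations (9) and (10) hold for periodic labellings. For all other admissible labellings, both sides vanish. ∎

There are finitely many targets $(z^\circ,w^\circ)$. From now on, a matrix is generic if its entries are distinct and no denominator in the corresponding polynomials $g$ vanishes at it. A superscript $\alpha$ denotes the substitution $T=\alpha$. By Lemmas 3 and 4,
$$G^\alpha_{ij}(\alpha[z,w])=0\quad\text{for every admissible }(z,w). \tag{11}$$
Thus $G^\alpha_{ij}$ has mean zero under $\alpha$, whatever the proportions in $\Omega$.

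### B.3 Local estimation

Fix a generic $\alpha_0$ and $\eta>0$. We claim that there are a closed neighbourhood $O$ of $\alpha_0$ and $c>0$ such that
$$\|P_{\alpha,\mu}-P_{\alpha',\mu'}\|_2\ge c\,\|\alpha-\alpha'\|_\infty \tag{12}$$
for all $\alpha,\alpha'\in O$, all $\eta$-regular $\mu$ and all $\mu'$.

Start with a closed ball $O$ of generic matrices, so that all coefficients are bounded on $O$. Let $\delta=\|\alpha-\alpha'\|_\infty$ be attained at $(q,r)$. Choose $(R,C)$ containing $(q,r)$ with $\mu(\Omega_\eta(R,C))\ge\eta$. Choose a target with labels in $R$ and $C$ such that $(z_1^\circ,w_1^\circ)=(q,r)$.

By (11), $G_{11}^{\alpha'}$ has mean zero under $P_{\alpha',\mu'}$. Its mean under $P_{\alpha,\mu}$ is
$$\sum_{z,w}\Big(\int\pi(z)\rho(w)\,d\mu\Big)\,H(\alpha[z,w])\;g^{\alpha'}(\alpha[\bar z,\bar w])\;(\alpha_{z_1w_1}-\alpha'_{qr}).$$
The terms with $(\bar z,\bar w)\ne(z^\circ,w^\circ)$ are annihilated. By Taylor's formula, they total $O(\delta^2)$, uniformly on $O$.

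In the other terms, the factor $g^{\alpha'}(\alpha[z^\circ,w^\circ])=1+O(\delta)$ is at least $1/2$ if $O$ is small. These terms therefore share one sign. One of them has weight at least $\eta^{1+n_1+n_2}$ and a value of $H$ that is bounded away from zero on $O$.

After shrinking $O$, the mean has absolute value at least a positive constant times $\delta$. The statistics are uniformly bounded, so (12) follows.

Now let $\mu$ be the empirical measure of an $\eta$-regular design. By independence, $\mathbb E\|\widehat P-P_{\alpha,\mu}\|_2^2\le1/M$. A minimizer in (7) exists by compactness, and it satisfies
$$\|P_{\widehat\alpha,\widehat\mu}-P_{\alpha,\mu}\|_2\le2\|\widehat P-P_{\alpha,\mu}\|_2.$$
With (12), this gives $\mathbb E\,\Delta(\widehat\alpha,\alpha)\le2/(c\sqrt M)$. Hence $(n_1,n_2)$ is locally sufficient.

### B.4 Global estimation

Consider networks of size $2n_1\times2n_2$. Let $\alpha$ be generic and $\mu$ be $\eta$-regular. Suppose that $P_{\alpha,\mu}=P_{\alpha',\mu'}$, where $\alpha'\in[0,1]^{Q_1\times Q_2}$ and $\mu'$ are arbitrary. We show that $\Delta(\alpha,\alpha')=0$.

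For a statistic $f$ of an $n_1\times n_2$ network, let $f^\square$ be the product of its values on the four quadrants. The standard four-cycle identity (see Lovász, 2012) gives
$$\mathbb E_{\alpha,\omega}f^\square=\sum_{z,z'}\pi(z)\pi(z')\Big(\sum_w\rho(w)f(\alpha[z,w])f(\alpha[z',w])\Big)^2.$$
Say that $\mu$ *charges* $(z,w)$ if $\int\pi(z)\rho(w)\,d\mu>0$. Charged labellings are admissible. The terms with $z'=z$ show that $\mathbb E_{\alpha,\mu}f^\square=0$ if and only if $f(\alpha[z,w])=0$ for every charged labelling. The same holds for $(\alpha',\mu')$.

Fix two distinct row blocks and two distinct column blocks. By regularity, they are the first labels of a target contained in some $(R,C)$ with $\mu(\Omega_\eta(R,C))\ge\eta$. By Lemma 4 and (11), $(G^\alpha)^\square$ has positive mean, and each $(G_{ij}^\alpha)^\square$ has mean zero.

The same is therefore true under $(\alpha',\mu')$. So some labelling charged by $\mu'$ has $G^\alpha(\alpha'[z,w])\ne0$, and all four $G^\alpha_{ij}$ vanish there. By (10),
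$$\alpha'_{z_iw_j}=\alpha_{z_i^\circ w_j^\circ}\qquad(i,j\le2).$$

Thus every $2\times2$ submatrix of $\alpha$ appears in $\alpha'$. Since $\alpha$ has $Q_1Q_2$ distinct entries, each of them occurs exactly once in $\alpha'$. Entries that share a row or a column in $\alpha$ do so in $\alpha'$ as well. Hence $\Delta(\alpha,\alpha')=0$.

To obtain the rate, fix $\alpha$ and $\eta$. When $\Delta(\alpha,\alpha')$ is below a small constant, relabel $(\alpha',\mu')$ and apply (12) to one quadrant. The remaining triples $(\alpha',\mu,\mu')$ form a compact set, because $\eta$-regularity is a weakly closed condition. On this set, the distance between the two laws is continuous and nonzero. Therefore
$$\|P_{\alpha,\mu}-P_{\alpha',\mu'}\|_2\ge c(\alpha,\eta)\,\Delta(\alpha,\alpha')$$
in all cases, with $c(\alpha,\eta)>0$. The argument at the end of B.3 now applies to the unrestricted estimator (7). This proves Theorem 2. ∎

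## C Proof of the thresholds for square networks

By (5), $n^*$ is finite for every $(Q,s)$. We may therefore assume that $Q$ exceeds an absolute constant.

**Lower bounds.** Put $t=\min(s,n)$, $L=\ln(Q/(3t))$ and
$$\phi_L(x)=x\sqrt{e^{2L/x}-1}=xe^{L/x}\sqrt{1-e^{-2L/x}}.$$
Since $1/a+1/b\ge2/\sqrt{ab}$, condition (3) holds if $L>0$ and $n\le\phi_L(x)$ for all $x\in[1,t]$. The second expression shows that $\phi_L$ decreases on $(0,L]$. The first, with $e^y-1\ge y^2/2$, shows that $\phi_L\ge\sqrt2\,L$ everywhere.

Suppose that $s\le\frac12\ln Q$. Then $L\ge L_0:=\ln(Q/(3s))\ge s$. Theorem 1 applies to every
$$n\le\phi_{L_0}(s)=sQ^{1/s}\,(3s)^{-1/s}\sqrt{1-e^{-2L_0/s}}.$$
The last two factors are bounded below by a positive absolute constant, and they tend to one in the regime of (3.2).

Suppose that $s>\frac12\ln Q$. The bound $\phi_L\ge\sqrt2L$ shows that Theorem 1 applies to every $n\le\ln Q$. In this range, $\sigma Q^{1/\sigma}\le e^2\ln Q$. This completes the lower bound in (3.1).

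In the regime of (3.3), every $n\le2\log_2Q$ has $t=n$, and (3) reduces to $2\le(Q/(3n))^{2/n}$. This holds for all $n\le2\log_2Q-2\log_2(6\log_2Q)$.

**Upper bounds.** If $s\ge3\log_2Q$, use (2.2) and (6). They hold when $2\le n\le s$ and $n-2400\ln n\ge2\log_2Q$. Some $n=2\log_2Q+O(\log\log Q)$ satisfies both.

If $s<3\log_2Q$, we choose a real number $d_0$ such that $(s,s,d)$ is good for every integer $d\ge d_0$.

- If $s^{2s}\le Q$, use (5) with
$$d_0=2s^2+(3s^4Q)^{2/s}\le Q^{2/s}\big(2s^{-2}+(3s^4)^{2/s}\big).$$
- If $s^{2s}>Q$, then $s$ is large and $\varepsilon=2400(\ln s)/s\le1/2$. Use (6) with
$$d_0=Q^{2(1+2\varepsilon)/s}\le Q^{2/s}s^{8\varepsilon}.$$

In both cases $d_0=O(Q^{2/s})$ uniformly, and $d_0\le(1+o(1))Q^{2/s}$ as $s\to\infty$. Apply (2.1) with $k_1=k_2$ equal to the least even integer that is at least $\sqrt{d_0}$. This gives a locally sufficient size
$$n\le s\big(\sqrt{d_0}+4\big).$$
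This is $O(sQ^{1/s})$, which is $O(\sigma Q^{1/\sigma})$ for $s<3\log_2Q$. In the regime of (3.2), it is at most $(1+o(1))\,sQ^{1/s}$, since $Q^{1/s}\to\infty$.

In every case, Theorem 2 also gives $n^*\le2n$. This proves Theorem 3. ∎
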